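# SHARP LIMITS OF FEATURE SCREENING WITH POLYNOMIALLY MANY LATENT CLASSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Latent class analysis (LCA) with covariates links a response of fixed dimension to $p$ features through $Q$ unobserved Gaussian classes. Under a restricted eigenvalue condition, existing sure screening theory allows $\log p=n^{\tau}$, $Q=n^{\zeta}$, and coefficients as small as $n^{-\tau_1}$ when $\tau_1+\zeta<\theta:=(1-\tau)/2$. We determine how much of this range any condition on the classes can deliver, given bounded features, means, and covariance spectra. If every nonzero coefficient has size at least $n^{-\tau_1}$, the exact boundary is $2\tau_1+\zeta=\theta$. Suppose instead that only the largest coefficient of each relevant feature must have this size, and that the class covariances differ by a factor less than two. The boundary is then a polygon with infinitely many sides,
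$$\tau_1=\max_{l\ge1}\frac{(\theta-\zeta)(1+1/2+\cdots+1/l)-\zeta}{2l}.$$
Beyond these boundaries, every method fails for every admissible choice of class parameters, even if they are known. Inside them, a moment procedure recovers the relevant features exactly for an explicit family of class parameters, given a known nondegenerate design and $\ell_1$-bounded coefficients.

*Key words and phrases:* Feature screening, Latent class analysis, Minimax lower bound, Moment matching, Phase transition.

## 1. Introduction

Latent class models describe a population as a mixture of hidden subgroups whose proportions depend on covariates. When the covariates are numerous, one first tries to discard most of them without losing a relevant one (Fan and Lv (2008)). Larger samples also invite finer subgroups. It is therefore important to know how the number of classes limits the signal strength that can be screened.

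Khalili (2010) studied feature selection in mixtures of experts. Dong et al. (2023) proposed a hybrid hard-soft screening method for LCA, and gave a sure screening theorem that lets $Q$ grow polynomially. In the notation above, their conditions cover $\tau_1+\zeta<\theta$. They also assume a restricted eigenvalue bound with a fixed constant, their condition (C5). The population version of this bound fails when $Q\to\infty$, because the information per observation about the mean of the rarest class is $O(1/Q)$. This leaves open which exponents can be reached under any condition on the classes.

Related work does not settle this question. Abramovich, Grinshtein, and Levy (2021) and Moryoussef and Kipnis (2026) obtained sharp results for a growing number of classes with observed labels. Nguyen, Nguyen, and Ho (2023) and Nguyen et al. (2026) derived estimation rates for softmax mixtures with a fixed number of components. The closest negative results are those of Moitra and Valiant (2010) and Anderson et al. (2014), who constructed nearly identical low-dimensional Gaussian mixtures on disjoint sets of centers. Such examples prevent the estimation of class probabilities. They need not prevent screening, because a feature moves these probabilities along a curve, and the whole curve must be hidden.

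We find the exact limits under two signal conditions. Under the minimum-signal condition of Dong et al. (2023), the critical coefficient size is
$$Q^{1/2}(\log p/n)^{1/4}$$
up to a factor $n^{o(1)}$. Thus, exactly half of their range of $\tau_1$ is attainable. If only one coefficient per relevant feature must be large, the smaller coefficients can mask it. For comparable class covariances, this produces the polygon stated in the abstract.

The lower bounds hold for every bounded design and every admissible set of class parameters. The matching upper bounds use specially arranged classes, a known nondegenerate design, and $\ell_1$-bounded coefficients. Their purpose is to show that the lower bounds cannot be improved.

Section 2 gives the model and the screening procedure. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. All proofs follow in the Supplementary Material.

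## 2. Moment-based feature screening

### 2.1 Model setup and notation

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^e$, where $e$ is fixed. The law of $x$ is called the *design*. Given $x$, the response has density
$$\sum_{m=1}^Q\pi_m(x)\phi_m(y),\qquad \pi_m(x)=\frac{\exp(x^\top\beta_m)}{\sum_{k=1}^Q\exp(x^\top\beta_k)},\qquad \beta_Q=0,$$
where $\phi_m$ is the $\mathcal N(\mu_m,\Sigma_m)$ density. The set of relevant features is $S=\{j:\beta_{mj}\ne0\text{ for some }m\}$.

Fix $B>0$ and $\tau_1>0$, and put $b=n^{-\tau_1}$. We always require $\max_m\|\beta_m\|_1\le B$. With bounded features, every class then has probability of order $1/Q$, so the lower bounds do not rely on unusually rare classes. We consider two parameter spaces.

- In $\mathcal B_{\rm all}$, every nonzero coefficient satisfies $|\beta_{mj}|\ge b$. This is the signal condition of Dong et al. (2023).
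- In the larger space $\mathcal B_{\max}$, every $j\in S$ satisfies $\max_m|\beta_{mj}|\ge b$.

We say that *screening is impossible* over $\mathcal B$ if every selector $\hat S$ with $|\hat S|\le\sqrt p$ satisfies
$$\inf_{\beta\in\mathcal B}\Pr{}_\beta(S\subset\hat S)\to0 .$$
The selector may be randomized, and may use the design and all the $(\mu_m,\Sigma_m)$.

### 2.2 Feature screening with graded classes

Let $G=\lceil\log\log n\rceil$. Partition the classes into groups $\mathcal C_0=\{Q\},\mathcal C_1,\ldots,\mathcal C_G$, of sizes
$$q_0=1,\qquad q_g=\lfloor Q^{g/G}\rfloor-\lfloor Q^{(g-1)/G}\rfloor .$$
Given a constant $c_\mu>0$, we call the classes *graded* if all $\Sigma_m=I$ and
$$|\mu_{m1}+c_\mu g/(2G)|\le\exp(-\sqrt{\log n})\quad\text{for }m\in\mathcal C_g .$$
Thus, the classes form clusters whose sizes run through all polynomial orders between $1$ and $Q$.

Write $x_{-j}$ for the features other than $x_j$. Let $P_{jk}(x)$ be the monic orthogonal polynomial of degree $k$ in $x_j$ for the conditional law of $x_j$ given $x_{-j}$. For fixed integers $L$ and $D$, define
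$$\Psi_j=\{P_{j2},P_{j4},\ldots,P_{j,2L}\}\cup\{x^\alpha-\mathrm E(x^\alpha\mid x_{-j}):\ |\alpha|\le D,\ \alpha_j\ge1\},$$
where $\alpha$ is a multi-index. Let $\mathrm{He}_k$ be the monic Hermite polynomial, so that $\mathrm E\,\mathrm{He}_k(Y)=\mu^k$ for $Y\sim\mathcal N(\mu,1)$. Set
$$T_j=\max_{\psi\in\Psi_j}\ \max_{0\le k\le(\log n)^{3/4}}\Big|\frac1n\sum_{i=1}^n\psi(x_i)\,\mathrm{He}_k(y_{i1})\,I(|y_{i1}|\le\log n)\Big|,$$
and retain
$$\hat S=\{j:T_j>\lambda_n\},\qquad \lambda_n=\exp\{(\log n)^{4/5}\}\sqrt{\log p/n}. \tag{2.1}$$

The procedure evaluates polynomially many sample means and does not use the class means. Hermite moments are used as in Wu and Yang (2020). The conditional laws of the features are treated as known, as in Candès et al. (2018).

## 3. Theoretical properties

We use the following conditions.

(A1) $p\to\infty$, $\log p=n^{\tau+o(1)}$, and $Q=n^{\zeta+o(1)}$, with $0\le\tau<1$ and $0<\zeta<1$.

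(A2) $x\in[-1,1]^p$.

(A3) $\|\mu_m\|_\infty\le c_\mu$, and the eigenvalues of $\Sigma_m$ lie in $[c_\Sigma^{-1},c_\Sigma]$, for all $m$.

(A4) $\Sigma_m\preceq\rho\,\Sigma_{m'}$ for all $m,m'$ and some constant $\rho<2$.

(N$_k$) There is a constant $c_k>0$ such that, for every $j$, almost surely $\mathrm E\{P(x_j)^2\mid x_{-j}\}\ge c_k$ for all monic polynomials $P$ of degree $k$.

Conditions (A1)–(A3) correspond to (C1), (C2), (C4), and (C6) of Dong et al. (2023). Condition (A4) includes the case of a common covariance matrix, and is used only in Theorem 2(i).

Condition (N$_k$) is used only for upper bounds, and it allows dependent features. It holds for all $k$ if the conditional densities of the features are uniformly bounded. It also holds for independent features drawn from a fixed law with more than $k$ support points. Under (A2), it implies (N$_{k-1}$), as one sees by multiplying $P$ by $x_j$.

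Throughout, put
$$\theta=(1-\tau)/2,\qquad h=\theta-\zeta,\qquad H_l=1+1/2+\cdots+1/l .$$

**Theorem 1.** (Minimum-signal boundary). *Assume (A1)–(A3).*

*(i) If $2\tau_1+\zeta>\theta$, screening is impossible over $\mathcal B_{\rm all}$, for every design and every choice of class parameters. One relevant feature with $O\{(\log n)^{e+1}\}$ nonzero coefficients suffices.*

*(ii) If $2\tau_1+\zeta<\theta$, the classes are graded, and (N$_2$) holds, then (2.1) with $L=1$ and a sufficiently large constant $D$ satisfies $\sup_{\mathcal B_{\rm all}}\Pr_\beta(\hat S\ne S)\to0$.*

Part (i) does not contradict the theorem of Dong et al. (2023), which assumes (C5). It shows that no satisfiable condition on the classes and the design can replace (C5) when $h/2<\tau_1<h$. Part (ii) shows that screening is possible when $\tau_1<h/2$, although the class densities are almost linearly dependent.

For the weaker signal condition, define, for $r\in\{1,2,\ldots,\infty\}$,
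$$\tau_r^*=\max_{l\in\mathbb N,\ 1\le l\le r}\frac{hH_l-\zeta}{2l}. \tag{3.1}$$
We may assume $\zeta<\theta$, since otherwise Theorem 1(i) applies to every $\tau_1>0$.

**Theorem 2.** (Harmonic boundary). *Assume (A1)–(A3) and $\zeta<\theta$.*

*(i) Assume (A4). If $r<\infty$, assume also that all features take values in a fixed set $\{0,\pm\xi_1,\ldots,\pm\xi_r\}$ with $0<\xi_1<\cdots<\xi_r\le1$. If $\tau_1>\tau_r^*$, screening is impossible over $\mathcal B_{\max}$, for every such design and choice of class parameters. One relevant feature suffices.*

*(ii) Suppose that $\tau_1<\tau_r^*$, and let $L$ attain the maximum in (3.1). If the classes are graded and (N$_{2L}$) holds, then (2.1) with a sufficiently large constant $D$ satisfies $\sup_{\mathcal B_{\max}}\Pr_\beta(\hat S\ne S)\to0$.*

Graded classes satisfy (A4), so the two parts match. The boundary is $\tau_\infty^*$ for features with bounded conditional densities. It is $\tau_r^*$ for independent features that are uniform on a centered $(2r+1)$-point scale.

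The harmonic numbers arise as follows. Let $\eta=Q\sqrt{\log p/n}$, and let $a_1,\ldots,a_Q$ be the coefficients of a feature that escapes detection. A cluster consisting of one class forces the average of $a_m^2$ to be at most about $\eta$. A cluster of size $\eta^{1-H_{l+1}}$ then gains a further factor $\eta^{1/(l+1)}$ in passing from the $2l$th moment to the $(2l+2)$th. Hence $\max_m a_m^{2l}$ is at most about $Q\eta^{H_l}$. Part (i) shows that no arrangement of the classes satisfying (A4) does better. Its proof hides a large coefficient behind coefficients of sizes $\eta^{1/2},\eta^{1/4},\eta^{1/6},\ldots$.

## 4. Examples

The polygon $\tau_\infty^*$ has its $l$th vertex at $\zeta=\theta(1-1/H_l)$ and $\tau_1=\theta/(2lH_l)$. The table compares the upper limits of $\tau_1/\theta$ at three vertices.

| $\zeta/\theta$ | $1/3$ | $5/11$ | $13/25$ |
|---|---|---|---|
| Range in Dong et al. (2023) | $2/3$ | $6/11$ | $12/25$ |
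| Theorem 1 | $1/3$ | $3/11$ | $6/25$ |
| Theorem 2, $r=\infty$ | $1/6$ | $1/11$ | $3/50$ |

For features coded as $-1,0,1$, only the first side remains, and the boundary in Theorem 2 is $2\tau_1+2\zeta=\theta$.

The next result explains three aspects of the upper bounds. Binary features must be excluded, the target must be features rather than individual coefficients, and the arrangement of the classes matters.

**Proposition 1.** *Assume (A1)–(A3), and let $\tau_1>0$ be arbitrary.*

*(a) If all features take values in a fixed two-point set, screening is impossible over $\mathcal B_{\rm all}$.*

*(b) For any data-dependent list of at most $(Q-1)/2$ pairs $(m,j)$, the infimum over $\mathcal B_{\rm all}$ of the probability that it contains all nonzero coefficients tends to zero. One relevant feature with $O\{(\log n)^{e+1}\}$ nonzero coefficients suffices.*

*(c) If $e=1$, $Q$ is a power of two, $\Sigma_m=1$, and $\mu_m=c_\mu m/Q$, screening is impossible over $\mathcal B_{\rm all}$.*

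Retaining all coefficients of the features in $\hat S=S$ gives a list of size $(Q-1)|S|$. By (b), the factor of order $Q$ cannot be avoided. By (c), equally spaced means can be far worse for screening than clustered means.

## 5. Conclusion

We have found the exact exponents at which screening with polynomially many latent classes becomes impossible for all admissible class parameters, under two signal conditions. The behavior on the boundaries themselves remains open, as does the boundary over $\mathcal B_{\max}$ without (A4). Procedure (2.1) is an asymptotic construction, and we make no claim about its finite-sample performance.

## Supplementary Material

All statements are for sufficiently large $n$. Constants $c,C>0$ may change between lines, and do not depend on $n$ or $\beta$. We write $u\lesssim v$ for $u\le n^{o(1)}v$.

### S1. Tools for the lower bounds

Let $\bar f=Q^{-1}\sum_m\phi_m$, and give the span of the $\phi_m$ the Hilbert norm $\|f\|^2=\int f^2/\bar f$. For a set $A$ of classes, put
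$$u(A)=\sum_{m\in A}(\phi_m-\bar f).$$
Note that $\|\phi_m-\bar f\|^2=\|\phi_m\|^2-1\le Q$.

**Lemma 1.** *There are a positive integer $d=O\{(\log n)^e\}$ and an orthogonal projection $\Pi$ of rank at most $d$ such that $\max_m\|\phi_m-\Pi\phi_m\|\le n^{-5}$ and $\sum_m\|\phi_m\|^2\le2dQ$.*

*Proof.* We use a Taylor approximation as in Ghosal and van der Vaart (2001). Outside a ball of radius $C\sqrt{\log n}$, each $\phi_m$ has mass at most $n^{-13}$. Inside it, the quadratic exponent of $\phi_m$ is $O(\log n)$, so a Taylor polynomial of degree $O(\log n)$ has uniform error at most $n^{-13}$. Hence there are functions $\tilde\phi_m$, lying in one space of dimension $d=O\{(\log n)^e\}$, with $\|\phi_m-\tilde\phi_m\|_{L^1}\le n^{-12}$.

Consider the map $v\mapsto f_v=\sum_m v_m\phi_m$. On the subspace $\{v:\sum_m v_m\tilde\phi_m=0\}$, which has codimension at most $d$,
$$\|f_v\|^2\le\|f_v/\bar f\|_\infty\|f_v\|_{L^1}\le Q\|v\|_\infty\|v\|_1n^{-12}\le n^{-10}\|v\|_2^2 .$$
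Thus, all but $d$ singular values of the map are at most $n^{-5}$. All of them are at most $\sqrt Q$, because $f_v^2\le Q\bar f\sum_m v_m^2\phi_m$. Let $\Pi$ project onto the leading $d$ left singular vectors. Summing the squared singular values gives the second claim. ∎

Put $\nu=\lceil14d\log_2n\rceil=O\{(\log n)^{e+1}\}$.

**Lemma 2.** *(a) The $\nu$-subsets of $\{1,\ldots,Q-1\}$ can be partitioned into at most $2^{\nu/2}$ cells, within each of which $\|u(A)-u(A')\|\le n^{-4}$.*

*(b) Let $R\ge2$. Any $2R\nu^2$ of these classes contain disjoint nonempty sets $A_1,\ldots,A_R$, of a common size at most $\nu$, with $\|u(A_i)-u(A_{i'})\|\le n^{-4}$ for all $i,i'$.*

*Proof.* The vectors $\Pi u(A)$ lie in a ball of radius $\nu\sqrt Q\le n$. This ball is covered by $n^{7d}\le2^{\nu/2}$ balls of radius $n^{-5}$. Since $\|u(A)-\Pi u(A)\|\le2\nu n^{-5}$, part (a) follows.

For (b), some cell contains at least $(2R\nu)^\nu2^{-\nu/2}>\nu!(R-1)^\nu$ of the $\nu$-subsets of the given classes. By the sunflower lemma (Erdős and Rado (1960)), any family of more than $\nu!(R-1)^\nu$ sets of size $\nu$ contains $R$ sets whose pairwise intersections all coincide. Remove this common intersection. ∎

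The use of sunflowers to obtain equal subset sums goes back to Erdős and Sárközy (1992).

For $a\in[-1,1]^Q$ with $a_Q=0$, let $f_a(\cdot\mid t)=\sum_m\exp(a_mt)\phi_m/Z(t)$, where $Z(t)=\sum_m\exp(a_mt)\ge Q/3$ for $|t|\le1$. Then
$$f_a(\cdot\mid t)-\bar f=\frac{\Delta_a(t)}{Z(t)},\qquad \Delta_a(t)=\sum_m\{\exp(a_mt)-1\}(\phi_m-\bar f). \tag{S.1}$$

**Lemma 3.** *Suppose that a density $f_0\ge c\bar f$ and a constant $\delta>0$ satisfy $\|f_a(\cdot\mid t)-f_0\|\lesssim n^{-\theta-\delta}$, uniformly over the values $t$ taken by the features. Then screening is impossible over the $p$ coefficient matrices that have one column equal to $a$ and all others zero. In particular, $\sup_t\|\Delta_a(t)\|\lesssim n^{-h-\delta}$ suffices.*

*Proof.* Let $\mathbb P_j$ be the sample law when column $j$ equals $a$. Let $\mathbb P_0$ be the law when $y\sim f_0$ is independent of $x$. Bounding Kullback–Leibler divergence by chi-squared divergence gives
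$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le n^{\tau-2\delta+o(1)}=o(\log p).$$
Draw $J$ uniformly from $\{1,\ldots,p\}$, and let $\omega$ be the probability that $J\in\hat S$ under $\mathbb P_J$. Under $\mathbb P_0$, this probability is at most $p^{-1/2}$. Data processing gives $\omega\log\sqrt p\le o(\log p)+\log2$, so $\omega\to0$. The last assertion follows from (S.1). ∎

### S2. Proofs of Theorem 1(i) and Proposition 1

*Proof of Theorem 1(i).* By Lemma 1, at least $Q/2-1$ classes other than $Q$ have $\|\phi_m\|^2\le4d$. Apply Lemma 2(b) to these classes with $R=2$. Put $a=b$ on $A_1$, $a=-b$ on $A_2$, and $a=0$ elsewhere. Then
$$\Delta_a(t)=2\{\cosh(bt)-1\}u(A_1)+O(n^{-4}),\qquad\|u(A_1)\|\le2\nu\sqrt d\lesssim1 .$$
Since $2\tau_1>h$, Lemma 3 applies. ∎

*Proof of Proposition 1.* (a) Let the two values be $\xi\ne\xi'$, and put $F(s)=\exp(\xi s)-\exp(\xi's)$. Since $F(0)=0$ and $F'(0)\ne0$, there is $s'=-2b\{1+o(1)\}$ with $F(s')=-F(2b)$. With $A_1,A_2$ as above, put $a=2b$ on $A_1$, $a=s'$ on $A_2$, and $a=0$ elsewhere. Then $Z(\xi)=Z(\xi')$, and
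$$f_a(\cdot\mid\xi)-f_a(\cdot\mid\xi')=F(2b)\{u(A_1)-u(A_2)\}/Z(\xi).$$
Apply Lemma 3 with $f_0=f_a(\cdot\mid\xi)$.

(b) Draw $A$ uniformly from the largest cell in Lemma 2(a). Let the first column be $b1_A$ and the other columns zero. By (S.1), the resulting sample laws have pairwise divergences $O(n^{-7})$, so they are all within total variation $o(1)$ of one law. A fixed list of at most $(Q-1)/2$ classes contains at most a fraction $2^{-\nu}$ of all $\nu$-subsets, and hence at most a fraction $2^{-\nu/2}$ of the cell. The average success probability therefore tends to zero.

(c) We use Prouhet's partition. Write $Q=2^s$, and let $\mathcal T_v$ denote translation by $v$. Then
$$\prod_{i=0}^{s-1}(I-\mathcal T_{c_\mu2^i/Q})\phi_1=\sum_{m=1}^Q\pm\phi_m,$$
with each sign occurring $Q/2$ times. The $L^1$ norm of this function is at most
$$c_\mu^s2^{-s(s+1)/2}\|\phi_1^{(s)}\|_{L^1}\le c_\mu^s2^{-s(s+1)/2}\sqrt{s!},$$
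which decays faster than any power of $n$. Let $A$ be the half not containing class $Q$. The displayed function equals $\pm2u(A)$, and $\|u(A)\|^2\le Q\|u(A)\|_{L^1}$. Lemma 3 applies with $a=b1_A$. ∎

### S3. Proof of Theorem 2(i)

Choose $h'\in(h,1)$ so close to $h$ that $2\tau_1>\max_{l\le r}\gamma_l$, where $\gamma_l=(h'H_l-\zeta)/l$. In this section, let $L$ attain this maximum, and put
$$\eta=n^{-h'},\qquad z_l=\eta^{1/l},\quad K_l=Q\eta^{H_l-1}\quad(1\le l\le L),\qquad z_{L+1}=b^2 .$$
For some constant $\delta>0$,
$$b^{2k}\le n^{-\delta}\eta K_k\qquad(1\le k\le L). \tag{S.2}$$

The hidden column will have entries $0$ and $\pm\sqrt{z_l}$. Lemma 4 shows how lower levels cancel a higher one when fractional numbers of classes are allowed. Lemma 5 rounds these to whole classes. Write $F_t(z)=\cosh(t\sqrt z)-1$. This is an entire function of $z$, and $F_t(0)=0$.

**Lemma 4.** *There are real numbers $\Lambda_{jl}$, $1\le j<l\le L+1$, with*
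$$|\Lambda_{jl}|\le CK_j/K_l\quad(l\le L),\qquad|\Lambda_{j,L+1}|\le Cn^{-\delta}K_j,$$
*such that, for all $l\le L+1$ and all feature values $t$,*
$$\Big|F_t(z_l)-\sum_{j<l}\Lambda_{jl}F_t(z_j)\Big|\le C\eta. \tag{S.3}$$

*Proof.* For $j,k\le L$, let
$$M_{kj}=\frac{K_jz_j^k}{\eta K_k}=\eta^{H_j-H_k-(j-k)/j}.$$
The exponent equals $\sum_{i=k+1}^j(1/i-1/j)$ if $k\le j$, and $\sum_{i=j+1}^k(1/j-1/i)$ if $k>j$. It is zero for $k\in\{j-1,j\}$ and positive otherwise. Thus, $M_{kj}\le1$, and $M$ converges to an upper bidiagonal matrix with unit diagonal. Its leading principal submatrices therefore have bounded inverses.

Define $\Lambda_{jl}$ by $\sum_{j<l}\Lambda_{jl}z_j^k=z_l^k$ for $1\le k<l$. Equivalently,
$$\sum_{j<l}M_{kj}\frac{\Lambda_{jl}}{K_j}=\frac{z_l^k}{\eta K_k}. \tag{S.4}$$
The right side is at most $1/K_l$ for $l\le L$. By (S.2), it is at most $n^{-\delta}$ for $l=L+1$. This gives the bounds on $\Lambda_{jl}$.

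The left side of (S.3) is now the error at $z_l$ of polynomial interpolation of $F_t$ at $0,z_1,\ldots,z_{l-1}$. It is at most $C(\max_{j\le l}z_j)^l$, which equals $C\eta$ for $l\le L$.

Consider $l=L+1$. If $L<r$, then $\gamma_{L+1}\le\gamma_L$. The identity $(L+1)\gamma_{L+1}=L\gamma_L+h'/(L+1)$ then gives $\gamma_L\ge h'/(L+1)$. Hence $z_1,\ldots,z_{L+1}$ are all at most $\eta^{1/(L+1)}$, and (S.3) follows.

If $L=r$, we redefine $\Lambda_{j,L+1}$. The matrix $(\xi_i^{2k})_{1\le i,k\le r}$ is invertible, so the span of $F_{\xi_1},\ldots,F_{\xi_r}$ has a basis $\tilde F_k(z)=z^k+O(z^{r+1})$, $1\le k\le r$. Solve $\sum_{j\le L}\Lambda_{j,L+1}\tilde F_k(z_j)=\tilde F_k(b^2)$ for $k\le r$. This system is (S.4) with each entry multiplied by $1+o(1)$, so the bound on $\Lambda_{j,L+1}$ persists. The left side of (S.3) is then zero at every feature value. ∎

The next lemma combines the Auerbach-basis bound used in $\ell_1$ sampling (Dasgupta et al. (2009)) with vertex rounding in the manner of Beck and Fiala (1981).

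**Lemma 5.** *Let $w_1,\ldots,w_N$ have sum zero and span a space of dimension at most $d$. On this space, define the norm*
$$\|v\|_*=\min\Big\{N\|\lambda\|_\infty:\ v=\sum_i\lambda_iw_i\Big\}.$$
*Then $\sum_i\|w_i\|_*\le Nd$. If $\|v\|_*\le N/2$, there is $I\subset\{1,\ldots,N\}$ such that $\varepsilon=\sum_{i\in I}w_i-v$ satisfies*
$$|I|\le2\|v\|_*,\qquad\|\varepsilon\|_*\le2d\|v\|_*,\qquad\|\varepsilon\|\le(d+2)\max_i\|w_i\| .$$

*Proof.* Let $E\subset\mathbb R^N$ consist of the vectors $(\langle f,w_i\rangle)_{i\le N}$. By duality,
$$\|w_i\|_*=N\sup\{|s_i|:s\in E,\ \|s\|_1\le1\}.$$
By Auerbach's lemma, $(E,\|\cdot\|_1)$ has a basis of unit vectors $s^{(k)}$ whose coordinate functionals have norm one. Hence $\|w_i\|_*\le N\sum_k|s_i^{(k)}|$. Summing over $i$ proves the first claim.

Since $\sum_iw_i=0$, we can write $v=\sum_i\lambda_iw_i$ with $0\le\lambda_i\le2\|v\|_*/N\le1$. Consider the points of $[0,1]^N$ that give the same values as $\lambda$ to
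$$\sum_i\lambda_iw_i,\qquad\sum_i\lambda_i,\qquad\sum_i\lambda_i\|w_i\|_* .$$
The last two values are at most $2\|v\|_*$ and $2d\|v\|_*$. A vertex $\lambda'$ of this polytope has at most $d+2$ coordinates in $(0,1)$. Take $I=\{i:\lambda_i'=1\}$. Then $\varepsilon=-\sum_{i:\,0<\lambda_i'<1}\lambda_i'w_i$, and all three bounds follow. ∎

*Proof of Theorem 2(i).* **Step 1: blocks.** By (A3) and (A4), the Gaussian integrals $\int\phi_m^2/\phi_{m'}$ are uniformly bounded. Convexity of $1/s$ gives $\max_m\|\phi_m\|\le C$.

Apply Lemma 2(b) repeatedly with $R=2(L+1)$, each time removing the sets obtained, until fewer than $2R\nu^2$ classes other than $Q$ remain. This yields disjoint sets $A_{i,s}$, for $i\le N$ and $s\le R$, where $Q\lesssim N$.

Let $\bar u=N^{-1}\sum_iu(A_{i,1})$. Since $u(\{1,\ldots,Q\})=0$, the vector $-RN\bar u$ equals $u$ of the remaining classes up to $O(n^{-3})$. Hence $\|\bar u\|\lesssim1/Q$. Put $w_i=\Pi\{u(A_{i,1})-\bar u\}$. Then
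$$\sum_iw_i=0,\qquad\max_i\|w_i\|\lesssim1,\qquad u(A_{i,s})=w_i+\bar u+O(n^{-4}).$$

**Step 2: levels.** Choose $i_0$ with $\|w_{i_0}\|_*\le d$. Put $I_{L+1}=\{i_0\}$ and $\varepsilon_{L+1}=w_{i_0}$. For $j=L,L-1,\ldots,1$, apply Lemma 5 to
$$v_j=-\sum_{l>j}\Lambda_{jl}\varepsilon_l,$$
obtaining a set $I_j$ and an error $\varepsilon_j$. By Lemma 4 and downward induction,
$$\|v_j\|_*,\ \|\varepsilon_j\|_*,\ |I_j|\ \lesssim\ n^{-\delta}K_j,\qquad\|\varepsilon_j\|\lesssim1 .$$
Since $K_j\le Q\lesssim N$, the requirement $\|v_j\|_*\le N/2$ holds at each step.

**Step 3: the column.** For $l\le L+1$ and $i\in I_l$, put $a=\sqrt{z_l}$ on $A_{i,2l-1}$ and $a=-\sqrt{z_l}$ on $A_{i,2l}$. Put $a=0$ elsewhere. Different levels use different sets, so $a$ is well defined. It has an entry equal to $b$, and $\|a\|_\infty\to0$, so the corresponding coefficient matrices lie in $\mathcal B_{\max}$. Moreover,
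$$\tfrac12\Delta_a(t)=\sum_{l=1}^{L+1}F_t(z_l)\sum_{i\in I_l}w_i+\bar u\sum_{l=1}^{L+1}F_t(z_l)|I_l|+O(n^{-3}).$$

Substituting $\sum_{i\in I_j}w_i=\varepsilon_j-\sum_{l>j}\Lambda_{jl}\varepsilon_l$ turns the first term into
$$\sum_{l=1}^{L+1}\Big\{F_t(z_l)-\sum_{j<l}\Lambda_{jl}F_t(z_j)\Big\}\varepsilon_l,$$
whose norm is $\lesssim\eta$ by (S.3). For the second term, use $F_t(z)\le Cz$. We have $z_lK_l=M_{1l}Q\eta\le Q\eta$ for $l\le L$, and $b^2\le Q\eta$ by (S.2). Its norm is therefore also $\lesssim\eta$. Thus, $\sup_t\|\Delta_a(t)\|\lesssim n^{-h'}$, and Lemma 3 completes the proof. ∎

### S4. Inequalities satisfied by a discarded feature

Assume now that the classes are graded and that (N$_{2L}$) holds. Put
$$W(x)=\frac1Q\sum_m\exp(x^\top\beta_m),\qquad W_g(x)=\frac1{q_g}\sum_{m\in\mathcal C_g}\exp(x^\top\beta_m).$$
Both lie in $[\exp(-B),\exp(B)]$, and $\sum_{m\in\mathcal C_g}\pi_m=(q_g/Q)W_g/W$.

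**Lemma 6.** *There is a deterministic $\eta=n^{-h+o(1)}$ such that the following holds with probability tending to one, uniformly in $\beta$. We have $\hat S\subset S$, and every $j\notin\hat S$ satisfies*
$$|\mathrm E(\psi W_g/W)|\le\eta/q_g\qquad(\psi\in\Psi_j,\ 0\le g\le G). \tag{S.5}$$

*Proof.* The zeros of $P_{jk}$ lie in $[-1,1]$, so all the functions $\psi$ are bounded by $4^L$. The truncated Hermite polynomials are bounded by $\exp[o\{(\log n)^{4/5}\}]$. By Hoeffding's inequality and a union bound, all the sample means defining the $T_j$ are within $\lambda_n/2$ of their expectations, with probability tending to one. We work on this event.

If $j\notin S$, the expectations are zero, because $\mathrm E(\psi\mid x_{-j})=0$. Hence $\hat S\subset S$.

By the Cauchy–Schwarz inequality and Gaussian tails, removing the truncation changes each expectation by at most $\exp(-c\log^2n)$. Thus, for $j\notin\hat S$,
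$$\Big|\mathrm E\Big\{\psi(x)\sum_m\pi_m(x)\mu_{m1}^k\Big\}\Big|\le2\lambda_n\qquad(\psi\in\Psi_j,\ k\le(\log n)^{3/4}). \tag{S.6}$$

Let $\ell_g$ be the Lagrange polynomial of degree $G$ that equals one at $-c_\mu g/(2G)$ and zero at the other group centers. Its coefficients have absolute sum $\exp\{O(G\log G)\}$. Hence
$$|\ell_g(\mu_{m1})-I(m\in\mathcal C_g)|\le\exp(-\tfrac12\sqrt{\log n}).$$
Put $s=\lceil(\log n)^{2/3}\rceil$ and $A(v)=\sum_{i>s}\binom{2s+1}{i}v^i(1-v)^{2s+1-i}$. Then $A(v)+A(1-v)=1$, and $|A(v)|\le(8|v|)^{s+1}$ for $|v|\le1$. It follows that $A\{\ell_g(\mu_{m1})\}$ is within $1/n$ of $I(m\in\mathcal C_g)$.

The polynomial $A\circ\ell_g$ has degree at most $(\log n)^{3/4}$, and its coefficients have absolute sum at most $n^{o(1)}$. Therefore, (S.6) gives $|\mathrm E(\psi\sum_{m\in\mathcal C_g}\pi_m)|\lesssim n^{-\theta}$. Multiply by $Q/q_g$. ∎

Fix $j$ satisfying (S.5). Write $a_m=\beta_{mj}$ and
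$$\sigma_k=\frac1Q\sum_m|a_m|^k,\qquad\sigma_{g,k}=\frac1{q_g}\sum_{m\in\mathcal C_g}|a_m|^k .$$

**Lemma 7.** *If $D$ is a sufficiently large constant, then for every $g$:*

*(a) $\sigma_{g,k}\le C(\sigma_k+\eta/q_g)$ for even $k$ with $2\le k\le2L$;*

*(b) $\sigma_k\le C(\sigma_{g,k}+\eta/q_g+\sigma_2\sigma_{k-2})$ for even $k$ with $4\le k\le2L$;*

*(c) if $a$ vanishes on $\mathcal C_g$, then $\sigma_2\le C\eta/q_g$.*

*Proof.* Let $\partial$ denote differentiation in $x_j$. Subtract from a smooth function $F$ its interpolant at the $k$ zeros of $P_{jk}$. The interpolant is orthogonal to $P_{jk}$, and the remainder is $P_{jk}$ times a $k$th divided difference. Hence
$$\mathrm E(P_{jk}F\mid x_{-j})=\mathrm E(P_{jk}^2\mid x_{-j})\,\partial^kF(t,x_{-j})/k! \tag{S.7}$$
for some $t\in[-1,1]$ depending on $x_{-j}$.

Put $V=W_g/W$. For even $k\le2L$, relations (S.5), (S.7), and (N$_k$) give
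$$\inf\partial^kV\le C\eta/q_g,\qquad\sup\partial^kV\ge-C\eta/q_g, \tag{S.8}$$
with the extrema taken over $[-1,1]^p$. By the Leibniz and chain rules,
$$\partial^kV=\frac{\partial^kW_g}{W}-\frac{W_g\,\partial^kW}{W^2}+R_1+R_2 .$$
Here, $R_1$ collects the terms that contain $\partial^iW_g$ with $0<i<k$. Each term of $R_2$ contains at least two derivatives of $W$, of total order $k$.

Since $k$ is even, the two fractions are bounded above and below by positive multiples of $\sigma_{g,k}$ and $\sigma_k$, respectively. Hölder's inequality and the log-convexity of moments give
$$|R_1|\le C\sum_{i=1}^{k-1}\sigma_{g,k}^{i/k}\sigma_k^{1-i/k},\qquad|R_2|\le C\sigma_1\sigma_{k-1}\le C\sigma_k .$$
The first inequality in (S.8) and Young's inequality now give (a). The second gives (b) in the same way, using $\sigma_1\sigma_{k-1}\le(\sigma_2\sigma_{k-2}\sigma_k)^{1/2}$.

For (c), note that $W_g$ does not depend on $x_j$. Put $\bar W=\mathrm E(W\mid x_{-j})$ and $U=W-\bar W$, and let $\|U\|_2^2=\mathrm EU^2$. The constants below do not depend on $D$. Since $\mathrm E(UW_g/\bar W)=0$,
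$$-\mathrm E(UV)=\mathrm E\{W_gU^2/(W\bar W)\}\ge c\|U\|_2^2 . \tag{S.9}$$

Expanding the exponentials gives $U=\sum_{\alpha:\,\alpha_j\ge1}u_\alpha\psi_\alpha$, where $\psi_\alpha=x^\alpha-\mathrm E(x^\alpha\mid x_{-j})$ and
$$\sum_{|\alpha|=s}|u_\alpha|\le\sigma_1B^{s-1}/(s-1)! .$$
For $|\alpha|\le D$, (S.5) bounds $\mathrm E(\psi_\alpha V)$. For every $\alpha$,
$$|\mathrm E(\psi_\alpha V)|=|\mathrm E\{\psi_\alpha(V-W_g/\bar W)\}|\le C\|U\|_2 .$$
With $\delta_D=\sum_{s\ge D}B^s/s!$, inequality (S.9) therefore yields $\|U\|_2^2\le C\sigma_1(\eta/q_g+\delta_D\|U\|_2)$. As $\sigma_1\le B$ and $\sigma_1^2\le\sigma_2$,
$$\|U\|_2^2\le C(\eta/q_g+\delta_D^2\sigma_2). \tag{S.10}$$

Next, use the identity
$$V=\frac{W_g}{\bar W}-\frac{W_gU}{\bar W^2}+\frac{W_gU^2}{\bar W^2W}.$$
Multiply by $P_{j2}$ and take expectations. The first term contributes zero. By (S.7), $\mathrm E(P_{j2}U\mid x_{-j})\ge c\sigma_2$. Thus, (S.5) gives $c\sigma_2\le\eta/q_g+C\|U\|_2^2$. Insert (S.10), and take $D$ large enough to absorb the term $\delta_D^2\sigma_2$. ∎

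### S5. Proofs of Theorems 1(ii) and 2(ii)

By Lemma 6, it suffices to show that no relevant feature satisfies (S.5). Note that $q_g=\{1+o(1)\}Q^{g/G}$ uniformly in $g$. Hence $q_{g+1}/q_g\lesssim1$, and for each $v\in[0,\zeta]$, some group has size $n^{v+o(1)}$.

*Proof of Theorem 1(ii).* Suppose that $j$ satisfies (S.5). Its column $a$ vanishes on $\mathcal C_0=\{Q\}$. If it vanishes on $\mathcal C_g$, then parts (a) and (c) of Lemma 7 give
$$\sum_{m\in\mathcal C_{g+1}}a_m^2\le C(q_{g+1}\sigma_2+\eta)\le C\eta\,(q_{g+1}/q_g+1)\le n^{-h+o(1)}<b^2,$$
because $2\tau_1<h$. Every nonzero entry has size at least $b$, so $a$ vanishes on $\mathcal C_{g+1}$. The bound is uniform in $g$, and induction gives $a=0$. ∎

*Proof of Theorem 2(ii).* Since $L$ maximizes (3.1), comparison with $L-1$ gives $h(H_L-1)\le\zeta$; this is trivial if $L=1$. Suppose that $j$ satisfies (S.5). We claim that
$$\sigma_{2l}\lesssim\eta^{H_l}\qquad(1\le l\le L).$$

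The case $l=1$ is Lemma 7(c) with $g=0$. Suppose that the claim holds for some $l<L$. Since $h(H_{l+1}-1)\le\zeta$, there is a group with $q_g=n^{o(1)}\eta^{1-H_{l+1}}$. By Lemma 7(a),
$$\sum_{m\in\mathcal C_g}a_m^{2l}\le C(q_g\sigma_{2l}+\eta)\lesssim\eta^{l/(l+1)} .$$
Therefore,
$$\sum_{m\in\mathcal C_g}a_m^{2l+2}\le\Big(\sum_{m\in\mathcal C_g}a_m^{2l}\Big)^{(l+1)/l}\lesssim\eta .$$
Lemma 7(b) gives $\sigma_{2l+2}\lesssim\eta/q_g+\eta^{1+H_l}\lesssim\eta^{H_{l+1}}$, which proves the claim.

Finally, since $\tau_1<\tau_r^*$,
$$\max_ma_m^{2L}\le Q\sigma_{2L}\le n^{\zeta-hH_L+o(1)}<b^{2L}.$$
By the definition of $\mathcal B_{\max}$, feature $j$ is irrelevant. ∎
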